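# Sharp Strong Uniform Rates of the Frequency Polygon Density Estimator for Non-Anticipative Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much dependence the Frequency Polygon can tolerate when it estimates the marginal density of a stationary non-anticipative process. Let $\delta_k$ be Wu's dependence measures. We find an explicit exponent $p_*$ such that the estimator converges uniformly and almost surely at the optimal rate for independent data whenever $\sum_k\delta_k^{p_*}<\infty$. No estimator keeps this rate, in the minimax sense, for a larger exponent. The innovation density may be discontinuous, and long memory is allowed. Beyond $p_*$ we identify the slower minimax rate and show that the Frequency Polygon attains its exponent. Several time series models illustrate the results.

## 1. Introduction

A histogram is cheap to compute, but it has jumps and a first-order bias. Interpolating its heights linearly between the bin centres removes both defects at almost no cost. The resulting estimator is the Frequency Polygon, whose accuracy for independent data is comparable to that of a kernel estimator [15]. Its uniform convergence under strong mixing was studied by Carbon, Garel and Tran [2], and later work under mixing conditions is reviewed in [11].

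Lardjane [11] considered instead the processes $X_n=\mu(\dots,\varepsilon_{n-2},\varepsilon_{n-1})+\varepsilon_n$, with the physical dependence measures $\delta_k$ of Wu [18]. He assumed that $\sum\delta_k<\infty$ and that the innovation density $f_\varepsilon$ lies in the Sobolev space $H^2(\mathbb R)$. He then proved strong uniform consistency, with the rate $(n^{-1}\log n)^{1/3}$.

His proof rests on an oscillation theorem of Wu [19]. Expressed through $\delta_k$, that theorem requires $\sum\delta_k^p<\infty$ and $f_\varepsilon\in H^{1+p}(\mathbb R)$ for some $p\le1$. Combined with the usual second-order bias bound, it already raises the exponent $1/3$ to $3/8$. For kernel estimators, Wu, Huang and Huang [20] give upper bounds that allow long memory when the conditional densities are differentiable. Phandoidaen and Richter [14, §2.4] obtain the stochastic rate of the independent case, in probability, for Lipschitz conditional densities and dependence measures $O(k^{-a})$ with $a>2$. These works also cover settings not treated here, such as infinite variance or local stationarity. To our knowledge, it was not known which combinations of smoothness and dependence are actually needed.

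We answer this question for the model of [11]. Let $f_\varepsilon$ have Hölder regularity $\beta\in[0,1]$, where $\beta=0$ means only that it is bounded. Let the marginal density have regularity $s\le 2$. We prove the almost sure rate $(n^{-1}\log n)^{s/(2s+1)}$ under the condition $\sum\delta_k^{p_*}<\infty$, where
$$
p_*=\frac{4\beta+2}{2\beta+3}\quad\text{if }\beta\le\tfrac12,\qquad\qquad p_*=\frac{4s+2}{4s+3-2\beta}\quad\text{if }\beta\ge\tfrac12. \tag{1}
$$
Here are some special cases.

| $f_\varepsilon$ | $s$ | $p_*$ | exponent of $n^{-1}\log n$ |
|---|---|---|---|
| bounded | $0<s\le2$ | $2/3$ | $s/(2s+1)$ |
| Hölder $1/2$ | $1/2\le s\le 2$ | $1$ | $s/(2s+1)$ |
| Lipschitz | $1$ | $6/5$ | $1/3$ |
| Lipschitz | $3/2$ | $8/7$ | $3/8$ |
| Lipschitz | $2$ | $10/9$ | $2/5$ |

The fourth line contains the setting of [11]. We also show that $p_*$ cannot be increased, for any estimator, and we find the optimal exponent of the rate for every $p\in(p_*,2)$. Under polynomial decay $\delta_k=O(k^{-1/p})$ with $p\ne1$, the upper and lower bounds on the risk agree up to a constant.

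**Notations.** We take $n\ge3$ and write $\ell_n=n^{-1}\log n$. The symbol $O_{a.s.}(a_n)$ denotes a sequence whose ratio to $a_n$ is almost surely bounded, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$. For a stationary integrable sequence $(W_i)$ we put
$$\langle W_i\rangle_n=\frac1n\sum_{i=1}^n(W_i-\mathbb EW_i).$$
For $0\le\gamma\le1$, let $\rho_\gamma(h)=\sup_{x\ne y}|h(x)-h(y)|/|x-y|^\gamma$ and $\|h\|_{(\gamma)}=\|h\|_\infty+\rho_\gamma(h)$. For $1<s\le2$, let $\|h\|_{(s)}=\|h\|_\infty+\|h'\|_{(s-1)}$.

## 2. Model and assumptions

The innovations $\varepsilon_i$, $i\in\mathbb Z$, are i.i.d., centred, with finite variance $\sigma^2$. With $\xi_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$ and $\mu$ measurable, the model is
$$X_i=Y_i+\varepsilon_i,\qquad Y_i=\mu(\xi_{i-1}).$$
We always assume:

- $\mathcal A_1$: $\mathbb EY_0^2<\infty$.

For $k\ge1$, let $Y_k^*$ be obtained from $Y_k$ by replacing $\varepsilon_0$ with an independent copy, and put $\delta_k=\|Y_k-Y_k^*\|_2$. For $0<p<2$ we use one of two dependence conditions:

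- $\mathcal A_2(p)$: $\sum_{k\ge1}\delta_k^p<\infty$.
- $\mathcal A_2'(p)$: $\sup_{k\ge1}k^{1/p}\delta_k<\infty$.

The stability condition of [11] is $\mathcal A_2(1)$, and values $p>1$ allow long memory. Throughout, we write
$$\alpha=\frac1p-\frac12>0.$$
The regularity conditions involve $0\le\beta\le1$ and $\beta\le s\le2$, with $s>0$:

- $\mathcal A_3(\beta)$: $\varepsilon_0$ has a density $f_\varepsilon$ with $\|f_\varepsilon\|_{(\beta)}<\infty$.
- $\mathcal A_4(s)$: the density $f$ of $X_0$ satisfies $\|f\|_{(s)}<\infty$.

We let $L\ge1$ be a common bound for $\sigma^2$ and for the quantities in whichever of $\mathcal A_2,\mathcal A_2',\mathcal A_3,\mathcal A_4$ are in force. Unless stated otherwise, the positive constants $c,C$ depend only on $L$ and the exponents. The assumptions have three consequences.

**I.** We have $f=\mathbb Ef_\varepsilon(\cdot-Y_0)$, so $\|f\|_{(s)}\le\|f_\varepsilon\|_{(s)}$. If $f_\varepsilon\in H^2(\mathbb R)$, Sobolev's embedding therefore gives $\mathcal A_3(1)$ and $\mathcal A_4(3/2)$.

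**II.** For every set $S$ of positive integers,
$$\big\|Y_0-\mathbb E[Y_0\mid\varepsilon_{-k},\,k\in S]\big\|_2^2\le\sum_{k\notin S}\delta_k^2 .$$
To see this, reveal the remaining innovations one at a time. The martingale increments are orthogonal. The one attached to $\varepsilon_{-k}$ is a conditional expectation of the change in $Y_0$ caused by resampling $\varepsilon_{-k}$, so its norm is at most $\delta_k$. In particular, $\operatorname{Var}X_0\le C$ under either dependence condition.

**III.** Choose sets $\emptyset=S_0\subset S_1\subset\cdots$ with $|S_r|=2^r-1$ as follows. Under $\mathcal A_2(p)$, $S_r$ consists of lags carrying the largest values of $\delta_k$. Under $\mathcal A_2'(p)$, $S_r=\{1,\dots,2^r-1\}$. Put
$$Y_i^r=\mathbb E[Y_i\mid\varepsilon_{i-k},\,k\in S_r],$$
and, for $r\ge1$,
$$D_i^r=Y_i^r-Y_i^{r-1},\qquad c_r=2^{\alpha r}\|Y_0-Y_0^{r-1}\|_2 .$$
Then $\|D_0^r\|_2\le c_r2^{-\alpha r}$, and
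$$\sup_r c_r\le C\ \text{ in both cases},\qquad \sum_rc_r^p\le C\ \text{ under }\mathcal A_2(p).\tag{2}$$
Under $\mathcal A_2'(p)$ this is immediate from II. Under $\mathcal A_2(p)$ it is Stechkin's classical argument. Let $\delta^\downarrow$ be the nonincreasing rearrangement of $\delta$. Since $p/2<1$ and $\alpha p=1-p/2$, property II gives
$$\sum_{r\ge0}c_{r+1}^p\le C\sum_{r\ge0}2^{\alpha pr}\sum_{q\ge r}2^{qp/2}(\delta^\downarrow_{2^q})^p\le C\sum_{q\ge0}2^q(\delta^\downarrow_{2^q})^p\le C\sum_k\delta_k^p .$$

## 3. The Frequency Polygon

Fix a bin width $b=b_n$. The bin $I_j=(jb,(j+1)b]$ has centre $x_j$ and histogram height $H_j=(nb)^{-1}\sum_{i=1}^n\mathbf 1\{X_i\in I_j\}$. The Frequency Polygon $g_n$ is given by
$$g_n(x_j+ub)=(1-u)H_j+uH_{j+1},\qquad 0\le u\le1,\ j\in\mathbb Z .$$
Define
$$h_j(y)=\frac1b\int_{I_j}f_\varepsilon(x-y)\,dx,\qquad \omega(u)=\min(u^\beta,\,b^{\beta-1}u),$$
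so that $\mathbb P(X_i\in I_j\mid\xi_{i-1})=b\,h_j(Y_i)$. Let $J_n$ index the bins that meet $[\mathbb EX_0-n^2,\mathbb EX_0+n^2]$, and set
$$N_n=\max_{j\in J_n}|\langle h_j(Y_i)\rangle_n| .$$
If $b\ge\ell_n$, then $|J_n|\le4n^3$. The next proposition reduces the problem to the study of $N_n$. Its first part is the martingale decomposition used by Wu [19].

**Proposition 1.** *Assume $\mathcal A_1$, $\mathcal A_3(\beta)$ and $\ell_n\le b\le1$.*

*(i) We have $\|g_n-\mathbb Eg_n\|_\infty\le M_n+N_n$, where $M_n=O_{a.s.}(\sqrt{\ell_n/b})$ and $\mathbb EM_n\le C\sqrt{\ell_n/b}$. Here $C$ depends only on $L$ and on a bound for $\operatorname{Var}X_0$.*

*(ii) We have $|h_j(y)-h_j(y')|\le L\,\omega(|y-y'|)$. Consequently $\rho_\gamma(h_j)\le Lb^{\beta-\gamma}$ for $\beta\le\gamma\le1$.*

*(iii) Under $\mathcal A_4(s)$, $\|\mathbb Eg_n-f\|_\infty\le L(2b)^s$. If $f$ is only uniformly continuous, the left side tends to $0$ with $b$.*

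**Proof.** (i) By linear interpolation, $\|g_n-\mathbb Eg_n\|_\infty=\sup_j|H_j-\mathbb EH_j|$. For $j\notin J_n$,
$$|H_j-\mathbb EH_j|\le R_n:=\frac1{nb}\sum_{i=1}^n\mathbf 1\{|X_i-\mathbb EX_0|>n^2\}+\frac1b\,\mathbb P(|X_0-\mathbb EX_0|>n^2).$$
Chebyshev's inequality gives $\mathbb ER_n\le Cn^{-3}$. Hence $\sum_nnR_n<\infty$ almost surely.

For $j\in J_n$, write
$$H_j-\mathbb EH_j=\frac1{nb}\sum_{i=1}^nW_{ij}+\langle h_j(Y_i)\rangle_n,\qquad W_{ij}=\mathbf 1\{X_i\in I_j\}-bh_j(Y_i).$$
The $W_{ij}$ are martingale differences in $i$, bounded by $1$, with conditional variances at most $Lb$. Take $\lambda=\sqrt{\ell_n/b}\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(\pm\lambda\sum_iW_{ij})\le\exp(nLb\lambda^2)=n^L$. Therefore
$$\mathbb P\Big(\max_{j\in J_n}\frac1{nb}\Big|\sum_iW_{ij}\Big|>z\lambda\Big)\le8n^{3+L-z}.$$
Let $M_n$ be this maximum plus $R_n$. The Borel–Cantelli lemma and integration in $z$ give the two bounds.

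(ii) Clearly $\rho_\beta(h_j)\le L$. Moreover $h_j$ is absolutely continuous, and almost everywhere
$$|h_j'(y)|=b^{-1}|f_\varepsilon(jb-y)-f_\varepsilon(jb+b-y)|\le Lb^{\beta-1}.$$
The last claim follows from $\omega(u)\le b^\beta(u/b)^\gamma$.

(iii) The value $\mathbb Eg_n(x)$ is the integral of $f$ against a mixture of the uniform laws on two adjacent bins. This mixture has mean $x$ and is supported in $[x-2b,x+2b]$. Both claims follow, using a first-order Taylor expansion when $s>1$. $\square$

## 4. Strong uniform consistency

To bound $N_n$, we telescope along the approximations $Y^r$ and use at each level the better of the two bounds in $\omega$. Telescoping over finite-memory approximations is a standard device; see for instance [12].

Our lags are ordered by influence rather than by time, so the approximations have no useful range of dependence. However, each innovation enters fewer than $2^r$ of the variables $Y_i^r$. We can therefore use the following inequality, whose application to tail bounds is known from the "read-$k$" families of [8].

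**Finner's inequality** [6]. *Let $Z_1,\dots,Z_n\ge0$ be functions of finitely many independent variables, each variable entering at most $m$ of the $Z_i$. Then $\mathbb E\prod_iZ_i\le\prod_i(\mathbb EZ_i^m)^{1/m}$.*

**Theorem 1.** *Assume $\mathcal A_1$, $\mathcal A_2(p)$, $\mathcal A_3(\beta)$ and $\ell_n\le b_n\le1$. If $\alpha>1/2$, assume also that $\alpha\beta<1/2$. Put*
$$\Gamma_n=b_n^\beta\big(\ell_n\,b_n^{-1/\alpha}\big)^{\min(\alpha,1/2)} .$$
*Then $N_n=O_{a.s.}(\Gamma_n)$ and $\mathbb EN_n\le C\Gamma_n$. If $p\ne1$, the bound in expectation also holds with $\mathcal A_2'(p)$ in place of $\mathcal A_2(p)$.*

**Proof.** Let $G_{ijr}=h_j(Y_i^r)-h_j(Y_i^{r-1})$. The function $h_j$ is Lipschitz, $\sum_r\|D_0^r\|_2<\infty$, and $Y_i^0$ is constant. Hence
$$\langle h_j(Y_i)\rangle_n=\sum_{r\ge1}\langle G_{ijr}\rangle_n\quad\text{almost surely}.\tag{3}$$
Let $\sigma_r\ge\|D_0^r\|_2$ be positive numbers, independent of $n$ and chosen below. Put
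$$\eta_r=\min\big(1,\sqrt{2^r\ell_n}\big),\qquad a_r=\omega(\sigma_r)\,\eta_r .$$
Since $\omega$ is nondecreasing and $\omega(u)/u$ is nonincreasing, Proposition 1(ii) gives
$$|G_{ijr}|\le L\,\omega(\sigma_r)\max\big(1,|D_i^r|/\sigma_r\big).\tag{4}$$

*Small increments.* Let $W_{ijr}$ be $G_{ijr}\mathbf 1\{|D_i^r|\le\sigma_r/\eta_r\}$ minus its mean, and let $v=2L\omega(\sigma_r)$. By (4), $\mathbb EW_{ijr}^2\le v^2$ and $|W_{ijr}|\le v/\eta_r$. Define
$$T_n=\sup_{r\ge1}\max_{j\in J_n}\frac{|\langle W_{ijr}\rangle_n|}{2La_r}.$$
The ratios with $\eta_r=1$ are at most $1$. For each of the at most $n$ other values of $r$, Finner's inequality with $m=2^r$ gives
$$\mathbb E\exp\Big(\pm\frac{\eta_r}{mv}\sum_{i=1}^nW_{ijr}\Big)\le\Big(\mathbb Ee^{\pm\eta_rW_{0jr}/v}\Big)^{n/m}\le e^{n\eta_r^2/m}=n .$$
By Markov's inequality, the corresponding ratio exceeds $z$ with probability at most $2n^{1-z}$. Thus $\mathbb P(T_n>z)\le8n^{5-z}$ for $z\ge1$. It follows that $T_n=O_{a.s.}(1)$ and $\mathbb ET_n\le C$.

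*Large increments.* By (4),
$$|G_{ijr}|\,\mathbf 1\{|D_i^r|>\sigma_r/\eta_r\}\le La_r(D_i^r/\sigma_r)^2.$$
The right side does not depend on $j$ and has mean at most $La_r$. With (3), we obtain
$$N_n\le L(2T_n+1)\sum_ra_r+\frac Ln\sum_{i=1}^n\sum_ra_r\Big(\frac{D_i^r}{\sigma_r}\Big)^2 .\tag{5}$$

*The case $p\ne1$.* By (2) we may take $\sigma_r=C2^{-\alpha r}$. If $\alpha<1/2$, then
$$\sum_ra_r\le Cb^{\beta-1}\sum_r2^{-\alpha r}\min\big(1,\sqrt{2^r\ell_n}\big)\le Cb^{\beta-1}\ell_n^\alpha=C\Gamma_n .$$
If $\alpha>1/2$ and $\alpha\beta<1/2$, then
$$\sum_ra_r\le C\sqrt{\ell_n}\Big(\sum_{2^r\le b^{-1/\alpha}}2^{r(1/2-\alpha\beta)}+b^{\beta-1}\!\!\sum_{2^r>b^{-1/\alpha}}\!\!2^{r(1/2-\alpha)}\Big)\le C\sqrt{\ell_n}\,b^{\beta-1/(2\alpha)}=C\Gamma_n .$$
Taking expectations in (5) proves $\mathbb EN_n\le C\Gamma_n$ under either dependence condition.

Under $\mathcal A_2(p)$, put $V_i=\sum_r(D_i^r/\sigma_r)^2$. Then $\mathbb EV_0\le C\sum_rc_r^2\le C$ by (2). Since each $a_r\le C\Gamma_n$, inequality (5) yields
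$$N_n\le C\Gamma_n\Big(1+T_n+\frac1n\sum_{i=1}^nV_i\Big).\tag{6}$$

*The case $p=1$.* Put $c_r'=c_r+2^{-r}$ and $\sigma_r=c_r'2^{-r/2}$. Then $a_r\le c_r'b^{\beta-1}\sqrt{\ell_n}=c_r'\Gamma_n$, and $\sum_rc_r'\le C$ by (2). So (6) holds with $V_i=\sum_rc_r'(D_i^r/\sigma_r)^2$, and again $\mathbb EV_0\le C$. In particular, $\mathbb EN_n\le C\Gamma_n$.

In both cases $(V_i)$ is stationary, integrable, and does not depend on $n$. Birkhoff's theorem and (6) give $N_n=O_{a.s.}(\Gamma_n)$. $\square$

For $p=1$ we have $\Gamma_n=b_n^{\beta-1}\sqrt{\ell_n}$. Thus, for stable processes, Hölder regularity $1/2$ of $f_\varepsilon$ already gives the stochastic error $\sqrt{\ell_n/b_n}$ of the independent case, for every bin width in $[\ell_n,1]$.

To state the main result, define
$$d=d(p)=\frac1\alpha+\frac{s-\beta}{\min(\alpha,1/2)} .$$
This is a continuous, strictly increasing function of $p$. It equals $2s+1$ at $\alpha=1/(2\beta+1)$ if $\beta\le1/2$, and at $\alpha=(s+1-\beta)/(2s+1)$ if $\beta\ge1/2$. In both cases this is the point $p=p_*$ of (1).

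**Theorem 2.** *Assume $\mathcal A_1$.*

*(i) Suppose that $\varepsilon_0$ has a uniformly continuous density, that $b_n\to0$ and that $nb_n/\log n\to\infty$. Then $\|g_n-f\|_\infty\to0$ almost surely, with no condition on $(\delta_k)$.*

*(ii) Assume $\mathcal A_2(p)$, $\mathcal A_3(\beta)$ and $\mathcal A_4(s)$, and take $b_n=\ell_n^{1/\max(d,\,2s+1)}$. Then*
$$\|g_n-f\|_\infty=\begin{cases}O_{a.s.}\big((n^{-1}\log n)^{s/(2s+1)}\big)&\text{if }p\le p_*,\\[3pt] O_{a.s.}\big((n^{-1}\log n)^{s/d}\big)&\text{if }p>p_*.\end{cases}$$
*Moreover, $\mathbb E\|g_n-f\|_\infty$ is at most $C$ times the same rate.*

Part (i) adapts an argument familiar from kernel estimation for ergodic data [4, 9]. The main contribution is part (ii).

**Proof.** (i) A uniformly continuous density is bounded and vanishes at infinity. The ergodic theorem in the separable Banach space $C_0(\mathbb R)$ [13] gives
$$N_n\le\Big\|\frac1n\sum_{i=1}^nf_\varepsilon(\cdot-Y_i)-f\Big\|_\infty\to0\quad\text{almost surely}.$$
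The density $f$ is also uniformly continuous, so Proposition 1 with $\beta=0$ completes the argument.

(ii) If $p<p_*$, then $\mathcal A_2(p)$ implies $\mathcal A_2(p_*)$. We may therefore suppose $p\ge p_*$, that is, $d\ge2s+1$. If $\alpha>1/2$, then $p_*<1$, so $\beta<1/2$ and $\alpha\beta\le\beta/(2\beta+1)<1/2$. Hence Theorem 1 applies. Since $\ell_n=b_n^d$,
$$\Gamma_n=b_n^{\beta+(d-1/\alpha)\min(\alpha,1/2)}=b_n^s,\qquad\sqrt{\ell_n/b_n}=b_n^{(d-1)/2}\le b_n^s .$$
The result follows from Proposition 1. $\square$

## 5. Optimality of the rates

We first remove the logarithm from the bound on $\mathbb EN_n$ under polynomial decay. A union bound over the bins is now too costly, so we control all Hölder functions at once. With $S_r=\{1,\dots,2^r-1\}$, put
$$\Delta_r(\gamma)=\sup_{\rho_\gamma(h)\le1}\big|\langle h(Y_i^r)-h(Y_i^{r-1})\rangle_n\big| .$$
Dyadic decompositions of space are the usual tool for such Wasserstein-type distances [1, 7]; see [3] for $\alpha$-dependent sequences. The additional ingredient here is that two observations $k$ steps apart rarely fall in the same small interval, because the later one is close to a function of the last $k$ innovations.

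**Proposition 2.** *Assume $\mathcal A_1$ and $\mathcal A_2'(p)$ with $\alpha<1$. Let $0<\gamma\le1$ and $0\le\theta\le1/2$ satisfy $\theta<\gamma<2-2\theta$. Then, for all $r\ge1$,*
$$\mathbb E\Delta_r(\gamma)\le C\,2^{-\alpha\gamma r}(2^r/n)^\theta .$$

**Proof.** *Step 1: layers.* Fix $\kappa\in(\alpha,1)$. Put $\tau=2^{-\alpha r}$ and
$$\Theta_i=\max_{0\le q<r}2^{-\kappa(r-q)}|Y_i^r-Y_i^q| .$$
By (2), $\|\Theta_0\|_2\le C\sum_{q<r}2^{-\kappa(r-q)}2^{-\alpha q}\le C\tau$.

For an integer $u\ge0$, let $w=2^u\tau$. Let $A_i=\{w/2<\Theta_i\le w\}$ if $u\ge1$, and $A_i=\{\Theta_i\le\tau\}$ if $u=0$. As $u$ varies these events form a partition, and $P_u:=\mathbb P(A_0)\le C4^{-u}$. We keep $u$ fixed until the last step.

*Step 2: expansion of $h$.* For $v\ge0$ let $t_v=2^{-v}w$. Consider the ramps and hat functions
$$e_{0j}(y)=\min\big(1,(y/w-j)_+\big),\qquad e_{vj}(y)=\big(1-|y/t_v-j|\big)_+\quad(v\ge1).$$
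If $\rho_\gamma(h)\le1$, successive linear interpolation on the grids $t_v\mathbb Z$ gives the Faber–Schauder expansion
$$h(y)-h(y')=\sum_{v\ge0}\sum_{j\in\mathbb Z}a_{vj}\big(e_{vj}(y)-e_{vj}(y')\big),\qquad|a_{vj}|\le t_v^\gamma .\tag{7}$$
Here $a_{0j}=h(jw+w)-h(jw)$. For $v\ge1$, the coefficient is $h(jt_v)-\frac12[h(jt_v-t_v)+h(jt_v+t_v)]$ if $j$ is odd, and $0$ otherwise.

Fix $v$, write $t=t_v$, and set
$$\phi_{ij}=\mathbf 1_{A_i}\big(e_{vj}(Y_i^r)-e_{vj}(Y_i^{r-1})\big).$$
Then $|\phi_{ij}|\le1$. On $A_i$ we have $|Y_i^r-Y_i^{r-1}|\le2w$. So, both for $v=0$ and for $v\ge1$, the condition $\phi_{ij}\neq0$ forces $jt$ to lie within $3t$ of $Y_i^r$ or of $Y_i^{r-1}$. Consequently
$$\sum_j|\phi_{ij}|\le14\cdot\mathbf 1_{A_i}.\tag{8}$$
By the definition of $\Theta_i$, we also have, for every $q<r$,
$$\phi_{ij}\ne0\ \Longrightarrow\ |Y_i^q-jt|\le5w\,2^{\kappa(r-q)} .\tag{9}$$
Let $\pi_{qj}$ be the probability of the event on the right of (9). Counting grid points gives $\sum_j\pi_{qj}\le11\cdot2^{v+\kappa(r-q)}$.

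*Step 3: covariances.* The variable $\phi_{ij}$ is a function of $\varepsilon_{i-1},\dots,\varepsilon_{i-2^r+1}$. So $\phi_{0j}$ and $\phi_{kj}$ are independent for $k\ge2^r-1$.

Every smaller $k\ge0$ satisfies $2^q-1\le k\le2^{q+1}-2$ for exactly one $q<r$. The variable $Y_k^q$ then involves only innovations with nonnegative index, and is independent of $\phi_{0j}$. By stationarity and (9),
$$\operatorname{Cov}(\phi_{0j},\phi_{kj})\le\mathbb E|\phi_{0j}\phi_{kj}|\le\pi_{qj}\,\mathbb E|\phi_{0j}| .$$
Hence
$$\mathbb E\langle\phi_{ij}\rangle_n^2\le\frac2n\,\mathbb E|\phi_{0j}|\sum_{q<r}2^q\pi_{qj}.$$
By the Cauchy–Schwarz inequality, (8) and $\kappa<1$,
$$\sum_j\mathbb E|\langle\phi_{ij}\rangle_n|\le C\Big(\frac{P_u}n\sum_{q<r}2^{q+v+\kappa(r-q)}\Big)^{1/2}\le C\Big(\frac{P_u2^{v+r}}n\Big)^{1/2}.$$
By (8), the left side is also at most $28P_u$. Taking a geometric mean, it is at most $CP_u^{1-\theta}(2^{v+r}/n)^\theta$.

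*Step 4: summation.* Summing over the layers and using (7),
$$\mathbb E\Delta_r(\gamma)\le C\,(2^r/n)^\theta\sum_{u,v\ge0}(2^{u-v}\tau)^\gamma\,4^{-u(1-\theta)}\,2^{v\theta}.$$
The sum over $u$ converges because $\gamma<2-2\theta$, and the sum over $v$ because $\theta<\gamma$. $\square$

Let $\mathcal P$ be the class of models satisfying $\mathcal A_1$, $\mathcal A_2(p)$, $\mathcal A_3(\beta)$ and $\mathcal A_4(s)$ with the bound $L$. Let $\mathcal P'$ be the class with $\mathcal A_2'(p)$ in place of $\mathcal A_2(p)$. Put
$$\zeta_n=\begin{cases}(n^{-1}\log n)^{s/(2s+1)}&\text{if }p\le p_*,\\ n^{-s/d}&\text{if }p>p_*.\end{cases}$$

**Theorem 3.** *There is $L_0=L_0(p,\beta,s)$ such that the following holds for $L\ge L_0$ and all large $n$.*

*(i) Every estimator $\hat f_n$ based on $X_1,\dots,X_n$ satisfies*
$$\sup_{\mathcal P\cap\mathcal P'}\mathbb E\|\hat f_n-f\|_\infty\ge c\,\zeta_n .$$

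*(ii) If $p\ne1$, the Frequency Polygon with $b_n=\zeta_n^{1/s}$ satisfies*
$$\sup_{\mathcal P'}\mathbb E\|g_n-f\|_\infty\le C\,\zeta_n .$$

Together with Theorem 2, this shows that **the rate of the independent case is attainable over $\mathcal P$ if and only if $p\le p_*$**. For $p\neq1$, the minimax risk over $\mathcal P'$ has exact order $\zeta_n$. Two logarithmic questions remain open here. Over $\mathcal P$ with $p>p_*$, our bounds differ by the factor $(\log n)^{s/d}$, and we do not determine the exact order over $\mathcal P'$ at $p=1$.

**Proof of (i).** Fix even $C^\infty$ densities $\varphi$ and $\psi$. We take $\varphi$ supported in $[-2,2]$ and equal to a positive constant on $[-1,1]$, and $\psi$ supported in $A=\{3\le|x|\le4\}$. We shall use the following fact, valid for $0<b\le1$ and $0\le s\le2$:
$$\|G^{(k)}\|_\infty\le Cb^{s-k}\ \ (k=0,1,2)\quad\Longrightarrow\quad\|G\|_{(s)}\le C'.\tag{10}$$
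It follows by treating $|x-y|\le b$ and $|x-y|>b$ separately. The constants in the constructions below do not depend on $L$; they determine $L_0$.

*Independent data.* This bound is classical [16]. Take $\mu=0$ and $b=\ell_n^{1/(2s+1)}$. Let $\chi\ne0$ be smooth, supported in $(0,1)$, with $\int\chi=\int x\chi(x)\,dx=0$. Consider $\varphi$ and the densities
$$\varphi+c\,b^s\chi(\cdot/b-j),\qquad0\le j<\lfloor1/b\rfloor .$$
By (10), they define models in $\mathcal P\cap\mathcal P'$. Their mutual distances are $cb^s\|\chi\|_\infty$. Their $n$-sample Kullback divergences from $\varphi$ are at most $Cc^2nb^{2s+1}=Cc^2\log n$. For small $c$, the Fano-type bound [17, Theorem 2.5] gives a lower bound of order $b^s$. This settles the case $p\le p_*$.

*Oscillating innovations.* Now let $p>p_*$ and $b=n^{-1/d}$. We construct two models in $\mathcal P\cap\mathcal P'$ whose marginal densities satisfy $\|f_1-f_0\|_\infty\ge cb^s$, and whose sample laws are within $1/2$ in total variation. Le Cam's two-point bound then gives a risk of at least $\|f_1-f_0\|_\infty/4$, as required. The idea is that $f_\varepsilon$ oscillates at scale $b$. The law of $Y_0$ cancels this oscillation in one model, but not entirely in the other.

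For $0<\lambda\le1/2$, let the innovation density be
$$q_\lambda(x)=(1-\lambda)\,\nu_b\,\varphi(x)\big(1+\tfrac12b^\beta\cos(\pi x/b)\big)+\lambda\psi(x),$$
where $\nu_b\in[2/3,2]$ is a normalising constant that does not depend on $\lambda$. This density is even and gives mass $\lambda$ to $A$. It is the sum of a smooth part, with uniformly bounded derivatives and constant on $[-1,1]$, and of the oscillating part
$$\tilde q(x)=Kb^\beta\varphi(x)\cos(\pi x/b),\qquad K\in[1/6,1].$$
By (10), $\|q_\lambda\|_{(\beta)}\le C$. Let $QG=\frac14G(\cdot-b)+\frac12G+\frac14G(\cdot+b)$. Then
$$Q\tilde q(x)=-\tfrac14Kb^\beta\cos(\pi x/b)\,\big[\varphi(x-b)-2\varphi(x)+\varphi(x+b)\big],$$
whose $k$-th derivative is $O(b^{\beta+2-k})$. Hence $\|Qq_\lambda\|_{(s)}\le C$. For $b\le1/2$, the function $Qq_\lambda$ is constant on $[-1/2,1/2]$.

For an integer $m\geq1$, define
$$B_i=\operatorname{sign}\varepsilon_i,\qquad Z_i=\mathbf 1\{\varepsilon_{i-k}\in A\text{ for some }3\le k\le m+2\}.$$
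The variables $B_{i-1}$, $B_{i-2}$ and $Z_i$ are independent, and $\mathbb P(Z_i=1)=z(\lambda):=1-(1-\lambda)^m$. Resampling one innovation changes $Z_i$ with probability at most $2\lambda$.

*The case $\alpha\le1/2$.* Take $m=n$, $\lambda=1/(4n)$ and $t=n^{-\alpha}=b^{1+s-\beta}\le b$. Put $U_i=\frac b2(B_{i-1}+B_{i-2})$. Both models have innovation density $q_\lambda$, and they are given respectively by
$$Y_i=U_i\qquad\text{and}\qquad Y_i=U_i+t\,Z_i\,\mathbf 1\{U_i=0\}.$$
In both, $\delta_1,\delta_2\le2$. Also $\delta_k\le t\sqrt{2\lambda}\le n^{-1/p}$ for $3\le k\le n+2$, and $\delta_k=0$ afterwards. So both dependence conditions hold with a fixed bound.

The marginal densities are
$$f_0=Qq_\lambda,\qquad f_1=f_0+\tfrac12z(\lambda)\big(q_\lambda(\cdot-t)-q_\lambda\big).$$
The $k$-th derivative of $\tilde q(\cdot-t)-\tilde q$ is $O(tb^{\beta-1-k})=O(b^{s-k})$, so $\|f_1\|_{(s)}\le C$ by (10). We have $z(\lambda)\ge1/5$. Evaluating at $x=(b+t)/2$ gives
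$$\|f_1-f_0\|_\infty\ge z(\lambda)K\varphi(0)\,b^\beta\sin\frac{\pi t}{2b}\ge c\,b^{\beta-1}t=c\,b^s .$$
If the two models are driven by the same innovations, the samples coincide when $Z_1=\dots=Z_n=0$. This event involves fewer than $2n$ innovations, so its probability is at least $1-2n\lambda=1/2$.

*The case $\alpha>1/2$.* Here $d=1/\alpha+2(s-\beta)$. Take $m=\lceil b^{-1/\alpha}\rceil$. Then $m\to\infty$, $m\le n$ and $b^{2(s-\beta)}\le m/n$. Both models have
$$Y_i=b\,B_{i-1}Z_i,$$
and their innovation densities are $q_{\lambda_0}$ and $q_{\lambda_1}$, where
$$\lambda_0=1-2^{-1/m},\qquad\lambda_1=\lambda_0\big(1+\tfrac14b^{s-\beta}\big).$$
Note that $c/m\le\lambda_0\le1/m$. We have $\delta_1\le2$, $\delta_k\le b\sqrt{2\lambda_1}\le Cm^{-1/p}$ for $2\le k\le m+2$, and $\delta_k=0$ afterwards. Again both dependence conditions hold with a fixed bound.

The marginal density corresponding to $\lambda$ is
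$$2z(\lambda)\,Qq_\lambda+\big(1-2z(\lambda)\big)q_\lambda .$$
We have $z(\lambda_0)=1/2$, and $z'$ is of exact order $m$ on $[\lambda_0,\lambda_1]$. Hence
$$cb^{s-\beta}\le|1-2z(\lambda_1)|\le Cb^{s-\beta}.$$
By (10), $\|f_0\|_{(s)}$ and $\|f_1\|_{(s)}$ are bounded. On $[-1/2,1/2]$, the difference $f_1-f_0$ is a constant plus $(1-2z(\lambda_1))K\varphi(0)b^\beta\cos(\pi x/b)$. So $\|f_1-f_0\|_\infty\ge cb^s$.

In the two models, the sample is the same function of $n+m+2\le4n$ innovations. The two mixture components of $q_\lambda$ have disjoint supports, so the Kullback divergence between the sample laws is at most
$$4n\,\frac{(\lambda_1-\lambda_0)^2}{\lambda_0(1-\lambda_0)}\le\tfrac12\,n\lambda_0\,b^{2(s-\beta)}\le\tfrac12 .$$
Pinsker's inequality bounds the total variation distance by $1/2$. This proves (i).

**Proof of (ii).** If $p<p_*$, then $\mathcal A_2'(p)$ implies $\mathcal A_2(p_*)$, and Theorem 2 applies. If $p=p_*$, repeat the proof of Theorem 2(ii) with the last assertion of Theorem 1.

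Let $p>p_*$, so that $\alpha<1$ and $d>2s+1$. With $b=n^{-1/d}$ we have $\sqrt{\ell_n/b}=o(b^s)$. By Proposition 1, it remains to show that $\mathbb EN_n\le Cb^s$. By (3) and Proposition 1(ii), for any positive exponents $\gamma_r\in[\beta,1]$,
$$N_n\le L\sum_{r\ge1}b^{\beta-\gamma_r}\Delta_r(\gamma_r).$$

Suppose $\alpha<1/2$, and take $\gamma_r=1$. Apply Proposition 2 with a fixed $\theta\in(\alpha,1/2)$ when $2^r\le n$, and with $\theta=0$ when $2^r>n$. This gives $\mathbb EN_n\le Cb^{\beta-1}n^{-\alpha}=Cb^s$.

Suppose $1/2<\alpha<1$. Then $p_*<1$, so $\beta<1/2$. Choose
$$\tfrac12<\gamma_-<\tfrac1{2\alpha}<\gamma_+<1.$$
Take $\gamma_r=\gamma_-$ when $2^r\le b^{-1/\alpha}$, and $\gamma_r=\gamma_+$ otherwise. Proposition 2 with $\theta=1/2$ gives
$$\mathbb EN_n\le\frac{C}{\sqrt n}\sum_rb^{\beta-\gamma_r}\,2^{r(1/2-\alpha\gamma_r)}\le\frac{C\,b^{\beta-1/(2\alpha)}}{\sqrt n}=Cb^s,$$
because the terms decrease geometrically on both sides of $2^r=b^{-1/\alpha}$. $\square$

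For $s=3/2$, the densities used for independent data are bounded in $H^2(\mathbb R)$. Hence $(n^{-1}\log n)^{3/8}$ is the exact minimax rate under the assumptions of [11].

## 6. Examples

### 6.1 ARMA models

A causal ARMA process can be written $X_n=\mathbb EX_0+\sum_{k\ge0}a_k\varepsilon_{n-k}$, with $a_0=1$ and geometrically decaying coefficients. Thus $\mathcal A_2(p)$ holds for every $p$.

Suppose that $f_\varepsilon$ has bounded variation and that at least three coefficients are nonzero. Then $f''$ is a convolution of finite measures with a bounded function, so $\mathcal A_4(2)$ holds. Theorem 2 with $\beta=0$ gives the rate $(n^{-1}\log n)^{2/5}$. This covers Gaussian, uniform and centred exponential noise.

### 6.2 Linear models

For general square-summable coefficients with $a_0=1$, we have $\delta_k=\sqrt2\,\sigma|a_k|$. Take Laplace innovations, whose density is Lipschitz but not in $H^2(\mathbb R)$, and at least three nonzero coefficients. The rate $(n^{-1}\log n)^{2/5}$ then holds whenever $\sum|a_k|^{10/9}<\infty$.

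This includes the long-memory case $a_k\sim k^{-a}$ with $9/10<a\le1$. The value $9/10$ agrees with the transition in the mean integrated squared error of kernel estimators for moving averages, studied by Hall and Hart [10]. Linearity plays no role in our bound on the stochastic error. If $Y_n=G(\sum_{k\ge1}a_k\varepsilon_{n-k})$ with $G$ Lipschitz, then $\delta_k\le\sqrt2\,\sigma\rho_1(G)|a_k|$.

### 6.3 Nonlinear autoregressive models

Let $X_n=R(X_{n-1},X_{n-2},\dots)+\varepsilon_n$, where $|R(x)-R(y)|\le\sum_{j\ge1}a_j|x_j-y_j|$ with $a_j\ge0$ and $\sum_ja_j<1$. There is a stationary non-anticipative solution with finite variance [5]. With $\delta_0=\sqrt2\,\sigma$, we have $\delta_k\le\sum_{j=1}^ka_j\delta_{k-j}$. Hence
$$\sum_{k\ge0}\delta_k\le\frac{\sqrt2\,\sigma}{1-\sum_ja_j}.$$
If $\|f_\varepsilon\|_{(s)}<\infty$ for some $s\in[1/2,2]$, Theorem 2 gives the rate $(n^{-1}\log n)^{s/(2s+1)}$, however slowly the tail of $\sum a_j$ decays.

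For the threshold model $X_n=a\max(X_{n-1},0)+a'\min(X_{n-1},0)+\varepsilon_n$ with $0<|a|,|a'|<1$, the $\delta_k$ decay geometrically. If $f_\varepsilon$ has bounded variation, then $Y_0$ has a bounded density and $f$ is Lipschitz. The rate $(n^{-1}\log n)^{1/3}$ therefore holds even for discontinuous innovation densities.
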